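# Minimal Integer Solutions of Positive Covering Systems without Upper Bounds: Polynomial Delay for Any Number of Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the number of inequalities is what makes it hard to generate the minimal integer solutions of a monotone system $Ax\ge b$, $x\ge0$. We show that if all coefficients are positive and the variables have no upper bounds, then the minimal solutions and the maximal infeasible vectors can each be generated with polynomial delay and polynomial space, for any number of inequalities and variables. Both families can also be sampled almost uniformly and counted approximately in randomized polynomial time. The generation algorithm also lists, with polynomial delay, the generators of the integral closure of a zero-dimensional monomial ideal.

For a general monotone system in a finite box, we consider the hypergraph recording which variables reach their upper bounds in the maximal infeasible vectors. Its size bounds the ratio of maximal infeasible to minimal feasible vectors. If its edges have bounded size, both families can be generated with polynomial delay. If it has bounded VC-dimension, the minimal solutions can be generated in incremental polynomial time from a feasibility oracle alone.

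## 1 Introduction

Let $A$ be a real $r\times n$ matrix with rows $a^1,\dots,a^r$, and consider the system

$$Ax\ge b,\qquad x\in\mathcal C=\{x\in\mathbb Z^n\mid 0\le x\le c\},\tag{1}$$

where each $c_j$ is a positive integer or $\infty$. We assume that (1) has a solution, that $0$ is not one, and that (1) is *monotone*: a vector of $\mathcal C$ lying above a solution is a solution. Let $\mathcal F$ and $\mathcal I$ be the families of minimal feasible and maximal infeasible vectors of $\mathcal C$. We write $e^j$ for the $j$th unit vector and $[n]=\{1,\dots,n\}$.

A family is generated with *polynomial delay* if the time before the first output, between outputs, and after the last output is polynomial in the input size. A weaker requirement is *incremental polynomial time*, which for $\mathcal F$ means solving the following problem in polynomial time.

**GEN($\mathcal X$):** *Given $\mathcal X\subseteq\mathcal F$, return a member of $\mathcal F\setminus\mathcal X$ or report that there is none.*

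Boros, Elbassioni, Gurvich, Khachiyan and Makino [4] proved that $|\mathcal I|\le rn|\mathcal F|$ for finite $c$. They combined this with an extension of the dualization algorithm of [11] to solve GEN in quasi-polynomial time, and they showed that generating $\mathcal I$ is NP-hard. For fixed $r$ they generated both families in incremental polynomial time, with an exponent linear in $r$. Polynomial delay is known for a single inequality in binary variables [16] and for fixed $n$ [6]. The approach of [4] was extended to several classes of nonlinear inequalities in [9].

Problem GEN contains hypergraph dualization, which takes time $N^{O(\sqrt{\log N/\log\log N})}$ on inputs of size $N$ [10]. Under the Exponential Time Hypothesis (ETH), dualization has no polynomial-time algorithm [15]. It does have one when the VC-dimension is bounded, as shown by Mary [18].

These results suggest that many inequalities in many variables are inherently difficult. However, the standard encodings of dualization need zero coefficients or upper bounds. We therefore ask:

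*Does any of the difficulty remain when there are neither zero coefficients nor upper bounds?*

Call (1) *positive* if all entries of $A$ are positive and $c=\infty$. Once rows with $b_i\le0$ are deleted, these are exactly the monotone systems on $\mathbb Z^n_+$ with finitely many infeasible vectors. Our main result answers the question in the negative.

**Theorem 1.** *For a positive system, each of $\mathcal F$ and $\mathcal I$ can be generated with a delay of $O(rn^2)$ operations, storing $O(rn)$ numbers. Moreover, $|\mathcal I|\le|\mathcal F|\le n|\mathcal I|$.*

The operations are comparisons, arithmetic and rounding. For rational input, all numbers used have polynomial length.

Under ETH neither hypothesis can be dropped. Let $A$ be the incidence matrix of a hypergraph and let $b$ be all ones. For $c=\infty$, the family $\mathcal F$ consists of the minimal transversals. The same holds if $c$ is all ones and the zeros of $A$ are replaced by $1/(n+1)$.

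The cardinality bounds for positive systems have an algebraic precedent, and we do not claim them as new. The solutions are the exponents of an integrally closed zero-dimensional monomial ideal. Such ideals are $\mathfrak m$-full (Rees; see [12]), and the bounds can be derived from Watanabe's results on $\mathfrak m$-full ideals [21]. We obtain them from an explicit partition of the infeasible vectors into axis-parallel segments, and our algorithms rest on this partition.

## 2 Sampling and Integral Closures

The partition also lets us reach a random solution without listing the others.

**Theorem 2.** *Given a rational positive system and $\varepsilon\in(0,1)$, a randomized algorithm does the following in time polynomial in the input length and $1/\varepsilon$. It estimates $|\mathcal F|$ within a factor $1\pm\varepsilon$ with probability at least $3/4$, and it outputs a member of $\mathcal F$ whose distribution is within total variation distance $\varepsilon$ of uniform. The same holds for $\mathcal I$.*

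With upper bounds, no such estimate of $|\mathcal F|$ is possible even for $r=1$, unless NP = RP. Indeed, take a subset sum instance $\alpha_1,\dots,\alpha_p,\beta$, put $q=p+2$, and consider the inequality
$$(2q+1)\sum_{l=1}^p\alpha_lx_l+\sum_{h=1}^{2q}x'_h\ge(2q+1)\beta+q$$
in binary variables. It has at least $\binom{2q}{q}\ge2^q$ minimal solutions if the instance is solvable, and at most $2^p$ otherwise.

Next let $J$ be a proper monomial ideal in $n$ variables, given by the exponent set $G\subseteq\mathbb Z^n_+$ of its generators, written in binary. The exponents of the *integral closure* of $J$ are the integer points of $\operatorname{conv}(G)+\mathbb R^n_+$. This polyhedron may have exponentially many facets, although membership and minimality can be tested by linear programming (see [7]). The *dimension* of $J$ is the largest size of a set of coordinates that contains the support of no member of $G$.

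**Corollary 1.** *If $J$ has dimension zero, the minimal generators of its integral closure can be generated with polynomial delay and polynomial space. For each fixed dimension, they can be generated in incremental polynomial time, and one can decide in polynomial time whether $J$ is integrally closed.*

Some restriction on $J$ is needed.

**Proposition 1.** *It is coNP-complete to decide whether an arbitrary monomial ideal is integrally closed.*

**Proof.** If the closure is larger than $J$, this is certified by an integer point below the componentwise maximum of $G$. So the problem is in coNP.

Take a CNF with nonempty clauses $C_1,\dots,C_m$, $m\ge2$. Use a coordinate for each clause, indexed modulo $m$, and one for each literal. Let $u$ be the sum of the unit vectors of the clauses. Let $G$ consist of all vectors $e^\ell+e^{\neg\ell}$ and all vectors
$$g^{i\ell}=u+e^i-e^{i+1}+e^\ell,\qquad \ell\in C_i.$$

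Given a satisfying assignment, let $z$ be $u$ plus the unit vectors of the true literals. Then $z$ lies above an average of $m$ vectors $g^{i\ell}$, one per clause, but above no member of $G$.

Conversely, let an integer vector $z$ lie above a convex combination of $G$ but above no member of $G$. On the literal coordinates, $z$ dominates every member with positive weight. Hence only vectors $g^{i\ell}$ have positive weight. If $\lambda_i$ is the total weight of clause $i$, then $z_i\ge1+\lambda_i-\lambda_{i-1}$.

Suppose that $\lambda_i>\lambda_{i-1}$ for some $i$. Then $z_i\ge2$, and $z_h\ge1$ for all clauses $h\ne i+1$. So $z$ lies above some $g^{i\ell}$, a contradiction. Thus all $\lambda_i$ equal $1/m$. The literals $\ell$ with $z_\ell\ge1$ then meet every clause and include no complementary pair. $\square$

## 3 Systems with Zeros and Upper Bounds

Now let (1) be any monotone system with finite $c$. The *top set* of $x\in\mathcal C$ is $Z(x)=\{j\mid x_j=c_j\}$, and the *top hypergraph* of the system is
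$$\mathcal Z=\{Z(y)\mid y\in\mathcal I\}.$$

A system with $A\ge0$ and $c=\infty$ fits this setting as follows. Choose finite $c_j\ge1$ with $a_{ij}c_j\ge b_i$ whenever $a_{ij}>0$. This does not change $\mathcal F$. If $y\in\mathcal I$ violates row $i$, then $Z(y)=\{j\mid a_{ij}=0\}$. Thus *every edge of $\mathcal Z$ is the zero set of a row*, and a positive system has $\mathcal Z=\{\emptyset\}$.

For $\mathcal X\subseteq\mathcal F$, let $\mathcal X^+$ be the set of vectors of $\mathcal C$ lying above a member of $\mathcal X$. Let $\mathcal I(\mathcal X)$ be the set of maximal vectors of $\mathcal C\setminus\mathcal X^+$. The following bound holds in addition to the bound $rn|\mathcal X|$ of [4].

**Theorem 3.** *For a monotone system with finite $c$ and any $\mathcal X\subseteq\mathcal F$,*
$$|\mathcal I(\mathcal X)\cap\mathcal I|\le|\mathcal Z|\,|\mathcal X|.$$

So for a system originally without upper bounds, $rn$ can be replaced by the number of distinct zero sets of rows.

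The factor $|\mathcal Z|$ is best possible. Take $k$ pairs of variables and two more variables $u,v$. For each choice of one variable per pair, require that $M$ times the sum of the chosen variables, plus $u+v$, be at least $M$. Then $|\mathcal Z|=2^k$, $|\mathcal I|=2^kM$ and $|\mathcal F|=M+k+1$, and $M$ is arbitrary.

**Theorem 4.** *Fix $\delta$. For rational monotone systems with finite $c$ in which every edge of $\mathcal Z$ has at most $\delta$ elements, each of $\mathcal F$ and $\mathcal I$ can be generated with polynomial delay, using possibly exponential space.*

This covers, for example, covering systems without upper bounds that have at most $\delta$ zeros per row.

Recall that the *VC-dimension* of a hypergraph is the largest size of a set $Q$ such that every subset of $Q$ is the intersection of $Q$ with an edge.

**Theorem 5.** *Let (1) be monotone with finite $c$, and let $\mathcal Z$ have VC-dimension at most $d$, where $d\ge1$. Given only $c$, $d$ and a feasibility oracle, GEN($\mathcal X$) can be solved with*
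$$t^{2^{O(d)}}+O\big(n\log(\|c\|_\infty+1)\big)$$
*operations and queries, where $t=\max\{2,n,|\mathcal X|\}$.*

For hypergraph dualization this gives the polynomiality result of [18], with a larger exponent. It extends that result to integer covering with arbitrary non-negative coefficients and no upper bounds, whenever the zero pattern has bounded VC-dimension.

Since $r$ does not appear, Theorems 3 and 5 apply to every monotone set $K\cap\mathcal C$ with $K$ convex: one takes for (1) a description of $\operatorname{conv}(K\cap\mathcal C)$. Under ETH, convexity is essential in Theorem 5. To see this, let all $c_j=2$, and call $x$ feasible if it has a coordinate equal to $2$ or its support is a transversal of a given hypergraph. Then $\mathcal Z=\{\emptyset\}$, yet generating $\mathcal F$ amounts to dualization.

Theorems 1–5 are proved in Sections 4–8, in that order. Corollary 1 is proved at the end of Section 8.

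## 4 Proof of Theorem 1

Lemmas 1–3 hold for $A>0$, $c=\infty$ and any real $b$. Divide each row and its right-hand side by the smallest entry of the row, so that $\min_j a_{ij}=1$ for all $i$. Put
$$g(x)=\min_i\,(a^ix-b_i).$$
Then $x\in\mathbb Z_+^n$ is feasible if and only if $g(x)\ge0$, and $g(x+e^k)\ge g(x)+1$ for all $k$.

Call a row *active* at $x$ if it attains the minimum. Let $S(x)$ be the nonempty set of indices $k$ such that $a_{ik}=1$ for some active row $i$, and put $j(x)=\min S(x)$.

**Lemma 1.** *We have $k\in S(x)$ if and only if $g(x+e^k)=g(x)+1$. For $j=j(x)$ and every integer $t\ge0$,*
$$g(x+te^j)=g(x)+t,\qquad j(x+te^j)=j.$$

**Proof.** Adding $e^k$ increases every row by at least $1$. So the minimum grows by exactly $1$ if and only if some active row has $a_{ik}=1$. In that case the rows active at $x+e^k$ are precisely the rows active at $x$ that have $a_{ik}=1$. Hence $k\in S(x+e^k)\subseteq S(x)$. Take $k=j(x)$ and use induction on $t$. $\square$

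It follows that $y\in\mathcal I$ if and only if $-1\le g(y)<0$. Also, $0\le g(x)<1$ implies $x\in\mathcal F$. For infeasible $y$ define
$$\varphi(y)=y+\lceil-g(y)\rceil\,e^{j(y)}.$$
This is the first feasible vector reached from $y$ in direction $e^{j(y)}$. Since $0\le g(\varphi(y))<1$, it is a *minimal* solution.

Let $\mathcal F^\circ\subseteq\mathcal F$ be the image of $\varphi$. Call $k$ a *pivot* of $x\in\mathcal F$ if $x_k>0$ and $j(x-e^k)=k$.

**Lemma 2.** *A vector $x\in\mathcal F$ has a pivot if and only if $x\in\mathcal F^\circ$, and its only possible pivot is $j(x)$. The map $\varphi$ restricts to a bijection $\mathcal I\to\mathcal F^\circ$, with inverse $x\mapsto x-e^{j(x)}$. Every antichain of infeasible vectors has at most $|\mathcal I|$ members.*

**Proof.** If $k$ is a pivot of $x$, then $\varphi(x-e^k)=x$, and $j(x)=k$ by Lemma 1.

Conversely, let $x=\varphi(y)$ and $j=j(y)$. By Lemma 1, $j(x-e^j)=j(x)=j$ and $-1\le g(x-e^j)<0$. So $j$ is a pivot of $x$, and $x-e^j$ is a member of $\mathcal I$ that $\varphi$ maps to $x$. If $y$ itself is in $\mathcal I$, then $y=x-e^j$. This gives the bijection.

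Finally, $\varphi^{-1}(x)$ lies on the line through $x$ in direction $e^{j(x)}$. So the infeasible vectors are partitioned into $|\mathcal F^\circ|=|\mathcal I|$ chains. $\square$

For $x'\in\mathcal F^\circ$ and $k\ne j(x')$, let $N(x',k)$ be the lowest feasible vector of $\mathbb Z^n_+$ on the line $x'+e^k+\mathbb Ze^{j(x')}$. Put $N(x',j(x'))=x'$.

Let $\psi(x)=x_1+\dots+x_n-g(x)$. Write $x\prec x'$ if $\psi(x)<\psi(x')$, or if these values are equal and $x$ is lexicographically smaller than $x'$. This is a total order.

**Lemma 3.** *Let $x\in\mathcal F$, $x_k>0$ and $x'=\varphi(x-e^k)$. Then $x=N(x',k)$. If $k$ is not a pivot of $x$, then $x\prec x'$.*

**Proof.** If $k$ is a pivot, then $x'=x$ and $k=j(x')$. Otherwise put $y=x-e^k$ and $j=j(y)=j(x')\ne k$. Then $x'=x-e^k+te^j$ with $t\ge1$, and the minimality of $x$ gives $x=N(x',k)$.

By Lemma 1, $\psi(x')=\psi(y)\ge\psi(x)$, with equality only if $k\in S(y)$. In that case $j<k$, so the first nonzero entry of $x'-x$ is positive. $\square$

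**Proof of Theorem 1.** Lemma 2 gives $|\mathcal I|\le|\mathcal F|$. Since $0\notin\mathcal F$, Lemma 3 shows that every member of $\mathcal F$ has the form $N(x',k)$. Hence $|\mathcal F|\le n|\mathcal I|$, and both families are finite.

For $x\in\mathcal F$, let $k(x)$ be the first index with $x_k>0$ that is not a pivot. Define the *parent* of $x$ to be $\varphi(x-e^{k(x)})$. If there is no such index, call $x$ a *root*. By Lemma 3 this defines a forest on $\mathcal F$.

A root has a single positive coordinate, so it is one of the $n$ minimal solutions on the coordinate axes. A vertex outside $\mathcal F^\circ$ has no children. The children of $x'\in\mathcal F^\circ$ are those vectors $x=N(x',k)$, $k\ne j(x')$, that belong to $\mathcal F$, have $k(x)=k$, and have parent $x'$. Each candidate is computed and checked in $O(rn)$ operations.

Traverse the forest by reverse search [3]. No stack is needed: on leaving $x$, recompute its parent and resume with the index $k(x)+1$. Output vertices of even depth on entry and vertices of odd depth on exit, as in [19]. Of any two consecutive entries or exits, one produces an output. At most $O(n)$ candidates are checked between consecutive entries or exits. So the delay is $O(rn^2)$.

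All parents belong to $\mathcal F^\circ$, and membership in $\mathcal F^\circ$ is tested in $O(rn)$ operations by Lemma 2. The same traversal can therefore be restricted to $\mathcal F^\circ$. Printing $x-e^{j(x)}$ in place of $x$ generates $\mathcal I$. $\square$

## 5 Proof of Theorem 2

We use Dyer's result on the general integer knapsack [8]: the solutions of one inequality $\alpha z\le\beta$, $0\le z\le u$, with non-negative integer data in binary, can be counted approximately and sampled almost uniformly in randomized fully polynomial time. The rest of the argument follows the union method of Karp, Luby and Madras [14].

Keep the normalization of Section 4 and delete the rows with $b_i\le0$. Let $\mathcal I_i$ be the family of maximal infeasible vectors of row $i$ alone. If $y\in\mathcal I$ violates row $i$, then $y\in\mathcal I_i$. Each $\mathcal I_i$ is an antichain of infeasible vectors of (1), so Lemma 2 gives
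$$\mathcal I\subseteq\bigcup_i\mathcal I_i,\qquad|\mathcal I_i|\le|\mathcal I|.\tag{2}$$

Choose $j$ with $a_{ij}=1$. A member $y$ of $\mathcal I_i$ is characterized by $-1\le a^iy-b_i<0$. Deleting coordinate $j$ therefore maps $\mathcal I_i$ bijectively onto the non-negative integer solutions of $\sum_{l\ne j}a_{il}y_l<b_i$. After clearing denominators, Dyer's result applies to $\mathcal I_i$.

Let $\Omega=\{(i,y,k)\mid i\in[r],\ y\in\mathcal I_i,\ k\in[n]\}$. By (2), $|\Omega|\le rn|\mathcal I|\le rn|\mathcal F|$. Give each $x\in\mathcal F$ a *code* $(i,y,k)\in\Omega$, where

- $k$ is the first index with $x_k>0$;
- $y$ is the member of $\mathcal I$ with $\varphi(y)=\varphi(x-e^k)$;
- $i$ is the first row violated by $y$.

By Lemma 3, $x=N(\varphi(y),k)$. Thus distinct vectors have distinct codes, and codes can be recognized and decoded in polynomial time. They form at least a $1/(rn)$ fraction of $\Omega$.

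For any $\eta>0$ we can estimate $|\Omega|$ within a factor $1\pm\eta$. We can also sample $\Omega$ within distance $O(\eta)$ of uniform: choose $i$ in proportion to the estimate of $|\mathcal I_i|$, then choose $y$ and $k$. Take $\eta$ to be a small constant multiple of $\varepsilon/(rn)$, and draw $O(rn/\varepsilon^2)$ samples. The proportion of codes among them yields the estimate of $|\mathcal F|$, and the first code yields the random solution. In the unlikely event that no code appears, output any minimal solution.

For $\mathcal I$, use the pairs $(i,y)$ with $y\in\mathcal I_i$. Accept a pair if $y\in\mathcal I$ and $i$ is the first row that $y$ violates. By (2), at least a $1/r$ fraction of the pairs is accepted. $\square$

## 6 Proof of Theorem 3

From now on $c$ is finite. For the purposes of analysis we may assume that $A>0$. Indeed, if $a_{ij}<0$, substitute $x_j=c_j$ in row $i$, as in [4]. The new row implies the old one on $\mathcal C$, and by monotonicity every solution satisfies it. Then replace all zero coefficients by a positive number so small that no infeasible vector of the finite box becomes feasible.

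For $Z\subsetneq[n]$, the *$Z$-system* is obtained by fixing $x_j=c_j$ for $j\in Z$ and dropping the remaining upper bounds. We regard its vectors as $n$-vectors equal to $c$ on $Z$. Lemmas 1–3 apply to it, and we write $j_Z$, $\varphi_Z$ and $\prec_Z$ for the corresponding objects.

Call an infeasible $y\in\mathcal C$ *saturated* if raising any single coordinate outside $Z(y)$ to its upper bound makes it feasible. Every member of $\mathcal I$ is saturated. Every infeasible vector can be saturated by raising some coordinates to their upper bounds.

**Lemma 4.** *Let $y$ be saturated, and put $Z=Z(y)$, $j=j_Z(y)$ and $w=\varphi_Z(y)$. Then $w\in\mathcal C$, and $w-e^j$ is a member of $\mathcal I$ with top set $Z$. Every feasible $u\le w$ agrees with $w$ outside $Z$.*

**Proof.** Saturation gives $w_j\le c_j$. Hence $w\in\mathcal C$ and $Z(w-e^j)=Z$. By Lemma 2, $w-e^j$ is maximal infeasible for the $Z$-system, and hence for (1).

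If $u\le w$ is feasible, then raising $u$ to $c$ on $Z$ gives a solution of the $Z$-system below the minimal solution $w$. This solution must equal $w$. $\square$

**Proof of Theorem 3.** Fix $Z\in\mathcal Z$, and let $y\in\mathcal I(\mathcal X)\cap\mathcal I$ have top set $Z$. The vector $w=\varphi_Z(y)=y+e^{j_Z(y)}$ belongs to $\mathcal C$, so it lies above some $u\in\mathcal X$. By Lemma 4, $u$ and $Z$ determine $w$. By Lemma 2, $w$ and $Z$ determine $y$. So there are at most $|\mathcal X|$ such vectors $y$. $\square$

## 7 Proof of Theorem 4

Let $\mathcal G$ be either $\mathcal F$ or $\mathcal I$, and put $q=2\delta+3$.

**Lemma 5.** *The graph on $\mathcal G$ that joins vectors differing in at most $q$ coordinates is connected.*

**Proof.** Saturate an infeasible vector $y$, and apply Lemma 4 to the result to obtain $Z\in\mathcal Z$, $j$ and $w$. Both $w-e^j\in\mathcal I$ and any member of $\mathcal F$ below $w$ agree with $y$ outside $Z\cup\{j\}$. So we can assign to each infeasible $y$ a member of $\mathcal G$ within Hamming distance $\delta+1$.

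Any two infeasible vectors are joined, through $0$, by a sequence of infeasible vectors that changes one coordinate at a time. The assigned members of $\mathcal G$ form a walk in the graph. Finally, every member of $\mathcal G$ is within distance $1$ of an infeasible vector, and hence within distance $\delta+2$ of an assigned member. $\square$

A *slice* is a subset of $\mathcal C$ obtained by fixing all but $\min\{q,n\}$ coordinates. Each vector lies in at most $n^q$ slices.

Membership of $x\in\mathcal C$ in $\mathcal G$ depends only on the signs of the $O(rn)$ affine functions
$$a^ix-b_i,\qquad a^i(x\pm e^l)-b_i,\qquad x_l,\qquad c_l-x_l.$$
On a slice these functions define $(rn)^{O(q)}$ cells, which can be constructed in polynomial time. Integer programming in fixed dimension is polynomial [17]. Together with binary search, it finds the lexicographically next integer point of a cell in polynomial time. Thus the members of $\mathcal G$ in a slice can be listed with polynomial delay.

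Start from a member of $\mathcal G$ found greedily. Whenever a new member is found, add those of its slices not seen before to a queue, and list the queued slices in turn. Every queued slice contains a member of $\mathcal G$, and by Lemma 5 all members are reached.

Each member is produced at most $n^q$ times. So the first $hn^q$ productions include at least $h$ distinct members. As in [5], store the new members and output one after every $n^q$ productions, emptying the store at the end. This gives polynomial delay. $\square$

## 8 Proof of Theorem 5

We may assume that $\mathcal X\ne\emptyset$. Call a vector of $\mathcal C$ a *witness* if it is feasible and not in $\mathcal X^+$. A witness exists if and only if $\mathcal X\ne\mathcal F$, and $n$ binary searches turn it into a member of $\mathcal F\setminus\mathcal X$. So it suffices to find a witness when there is one.

We use two elementary facts. First, an infeasible member of $\mathcal I(\mathcal X)$ belongs to $\mathcal I$. Second, if coordinate $l$ of a vector outside $\mathcal X^+$ is raised as far as possible without entering $\mathcal X^+$, its new value lies in
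$$V_l=\{c_l\}\cup\{u_l-1\mid u\in\mathcal X,\ u_l\ge1\}.$$
In particular, any vector outside $\mathcal X^+$ can be extended to a member of $\mathcal I(\mathcal X)$ in polynomial time.

Below, $\vee$ denotes the componentwise maximum, and $c_T$ is the vector equal to $c$ on $T$ and to $0$ elsewhere.

### 8.1 Listing the possible top sets

This step adapts Mary's trace argument [18] to boxes.

**Lemma 6.** *With $t^{O(d)}$ operations and queries, one can find either a witness or a list $\mathcal L$ of at most $(n+1)^d$ sets that includes $Z(z)$ for every $z\in\mathcal I(\mathcal X)$.*

**Proof.** Consider each pair $T\subseteq Q\subseteq[n]$ with $|Q|\le d+1$. For each choice of vectors $u^l\in\mathcal X$ with $u^l_l\ge1$, $l\in Q\setminus T$, form
$$w=c_T\vee\bigvee_{l\in Q\setminus T}(u^l-e^l).$$
If $w\notin\mathcal X^+$, extend it to some $z\in\mathcal I(\mathcal X)$ and *record* $(Q,T)$. Since $z\not\ge u^l$, we have $z_l=u^l_l-1<c_l$ for $l\in Q\setminus T$. Hence $Z(z)\cap Q=T$.

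Conversely, suppose that some $z\in\mathcal I(\mathcal X)$ has $Z(z)\cap Q=T$. Choosing $u^l\le z+e^l$ gives $w\le z$, so $(Q,T)$ is recorded.

If one of the vectors $z$ found is feasible, it is a witness. Otherwise they all belong to $\mathcal I$, so for no $Q$ of size $d+1$ are all pairs $(Q,T)$ recorded.

Let $\mathcal L_h$ consist of the sets $Z\subseteq[h]$ such that $(Q,Z\cap Q)$ is recorded for every $Q\subseteq[h]$ with $|Q|\le d+1$. This family has VC-dimension at most $d$, so $|\mathcal L_h|\le(n+1)^d$ by the Sauer–Shelah lemma [20]. It is computed by testing $Z$ and $Z\cup\{h\}$ for each $Z\in\mathcal L_{h-1}$. Return $\mathcal L=\mathcal L_n$. $\square$

### 8.2 A covering lemma

The next lemma combines a symmetric game with $\epsilon$-nets, a method used for tournaments in [1].

**Lemma 7.** *Let $P\subseteq[n]$, and let the sets $Z_k\subseteq[n]$, $k\in P$, form a family of VC-dimension at most $d$. There is a set $Q\subseteq P$ of size at most $q(d)=2^{O(d)}$ such that for every $k\in P$, some $l\in Q$ satisfies $l\in Z_k$ or $k\notin Z_l$.*

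**Proof.** Assume $P\ne\emptyset$. The matrix with entries $\mathbf 1[l\in Z_k]-\mathbf 1[k\in Z_l]$, $k,l\in P$, is skew-symmetric. By the minimax theorem, there is a probability measure $\lambda$ on $P$ such that
$$\lambda(Z_k\cap P)\ge\lambda\{l\in P\mid k\in Z_l\}\qquad\text{for all }k\in P.$$
Thus $Z_k\cap P$ or $Y_k=\{l\in P\mid k\notin Z_l\}$ has measure at least $1/2$.

The sets $Y_k$ are complements of members of the transposed family, so they have VC-dimension less than $2^{d+1}$ [2]. By the $\epsilon$-net theorem [13], for a family of VC-dimension at most $D\ge2$, some $O(D\log D)$ points meet all members of measure at least $1/2$. Let $Q$ be the union of such nets for the two families. $\square$

### 8.3 Assembling a witness

Suppose that Lemma 6 returns $\mathcal L$, and let $q=q(d)$. A *candidate* is a vector built in two steps.

**Step 1.** Take the maximum of $c_Z$, for some $Z\in\mathcal L$, and at most $2q$ further vectors. Each further vector is a member of $\mathcal X$, either unchanged or with the coordinates in some set of $\mathcal L$ replaced by $0$.

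**Step 2.** Overwrite at most $2q+1$ coordinates $l$ with values from $V_l$.

There are $t^{2^{O(d)}}$ candidates, and the algorithm tests all of them. Theorem 5 now follows from the next lemma.

**Lemma 8.** *If a witness exists, then some candidate is a witness.*

**Proof.** Let $Z$ be maximal under inclusion among the top sets of witnesses. Then

$$\text{every feasible } w\in\mathcal C \text{ with } Z(w)\supsetneq Z \text{ belongs to }\mathcal X^+.\tag{3}$$

We have $Z\ne[n]$ because $c\in\mathcal X^+$. Extending a witness with top set $Z$ to a member of $\mathcal I(\mathcal X)$ shows that $Z\in\mathcal L$. Lowering such a witness outside $Z$ shows that some witness is a minimal solution of the $Z$-system. Let $x$ be the last witness of this kind in the order $\prec_Z$. By (3), $Z(x)=Z$. Put
$$P=\{k\notin Z\mid x_k>0,\ k\ne j_Z(x)\}.$$

We attach two members of $\mathcal X$ to each $k\in P$. First, (3) gives $u^k\in\mathcal X$ with
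$$u^k\le x\vee c_ke^k.\tag{4}$$

Second, saturate the infeasible vector $x-e^k$, obtaining $y^k$. Put $Z_k=Z(y^k)\supseteq Z$, $j_k=j_{Z_k}(y^k)$ and $w^k=\varphi_{Z_k}(y^k)$. By Lemma 4, $w^k\in\mathcal C$ and $Z_k\in\mathcal Z$. We claim that $Z_k\in\mathcal L$ and $w^k\in\mathcal X^+$.

- If $Z_k=Z$, then $y^k=x-e^k$. By Lemma 2, $k$ is not a pivot of $x$ in the $Z$-system, so $x\prec_Zw^k$ by Lemma 3. By the choice of $x$, the vector $w^k$ is not a witness.
- If $Z_k\supsetneq Z$, then $w^k-e^{j_k}$ is a member of $\mathcal I$ with top set $Z_k$. By (3), all vectors of $\mathcal C$ strictly above it, including $w^k$, belong to $\mathcal X^+$. So it is a member of $\mathcal I(\mathcal X)$, and $Z_k\in\mathcal L$.

This proves the claim. Choose $v^k\in\mathcal X$ with $v^k\le w^k$. By Lemma 4,
$$v^k\text{ agrees with }x\text{ outside }Z_k\cup\{k,j_k\}.\tag{5}$$

We also have, for distinct $k,l\in P$,
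$$l\in Z_k\ \Longrightarrow\ u^l_k=x_k.\tag{6}$$
Indeed, otherwise (4) gives $u^l\le(x-e^k)\vee c_le^l\le y^k$, although $u^l$ is feasible and $y^k$ is not.

Apply Lemma 7 to the sets $Z_k$ to obtain $Q\subseteq P$. Let $\bar v^l$ be $v^l$ with the coordinates in $Z_l$ replaced by $0$, and put
$$w=c_Z\vee\bigvee_{l\in Q}(u^l\vee\bar v^l),\qquad E=\{j_Z(x)\}\cup Q\cup\{j_l\mid l\in Q\}.$$

By (4) and (5), $w\le x$ outside $E$. Equality holds on $Z$ and wherever $x_k=0$. Any other $k\notin E$ belongs to $P$, so some $l\in Q$ has $l\in Z_k$ or $k\notin Z_l$. Then $w_k=x_k$ by (6) or (5), respectively. Hence $w=x$ outside $E$.

Finally, raise the coordinates of $x$ in $E$, one after another, as far as possible without entering $\mathcal X^+$. The result is a witness. It agrees with $w$ outside $E$, and each coordinate $l\in E$ has a value in $V_l$. Since $|E|\le2q+1$, it is a candidate. $\square$

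### 8.4 Proof of Corollary 1

Let $K=\operatorname{conv}(G)+\mathbb R^n_+$. If $J$ has dimension zero, then $K$ meets every coordinate axis. So each facet inequality with a positive right-hand side has only positive coefficients, and these inequalities form a positive system.

We run the algorithm of Section 4 without computing the facets. For infeasible $y$, linear programming gives
$$\tau_k(y)=\min\{s\in\mathbb R_+\mid y+se^k\in K\}=\max_i\frac{b_i-a^iy}{a_{ik}}.$$
With the rows normalized, $\tau_k(y)\le-g(y)$, with equality exactly when $k\in S(y)$. Hence $j(y)$ is the first index maximizing $\tau_k(y)$. This suffices to compute $\varphi$, pivots and parents, and $j(x')$ is the pivot of $x'$ for $x'\in\mathcal F^\circ$. Feasibility, minimality and the vectors $N(x',k)$ are also computed by linear programming.

Now let $J$ have dimension at most $d$. Choose $c_j$ to be the maximum of $1$ and the $j$th coordinates of the members of $G$. The box contains all minimal integer points of $K$. The top set of an infeasible vector contains the support of no member of $G$, so it has at most $d$ elements. Theorem 5 therefore applies, with linear programming as the oracle.

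To decide whether $J$ is integrally closed, generate at most $|G|+1$ minimal generators of the closure and check that each belongs to $G$. $\square$

## 9 Concluding Remarks

With upper bounds, the factor $rn$ of [4] cannot be improved asymptotically. The example given there leaves a gap of order $\log^2r$, which can be closed as follows.

Take binary variables forming $k$ pairs and two further sets $U$ and $W$, of sizes $u$ and $w$. For each of the $r=2^k$ choices $T$ of one variable per pair, impose
$$uw\sum_{j\in T}x_j+w\sum_{j\in U}x_j+\sum_{j\in W}x_j\ge uw.$$
The minimal solutions are the $k$ pairs, the set $U$, and the $u$ sets obtained from $U\cup W$ by deleting one element of $U$. Taking one variable from each pair, all but one from $U$ and all but one from $W$ gives $ruw$ maximal infeasible vectors. If $k=o(u)$ and $u=o(n)$, then $|\mathcal I|\ge(1-o(1))\,rn\,|\mathcal F|$.

We do not know whether Theorem 4 holds with polynomial space, or whether the exponent in Theorem 5 can be made linear in $d$.

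## References

[1] N. Alon, G. Brightwell, H. A. Kierstead, A. V. Kostochka and P. Winkler, Dominating sets in $k$-majority tournaments, *J. Combin. Theory Ser. B* 96 (2006).

[2] P. Assouad, Densité et dimension, *Ann. Inst. Fourier* 33 (1983).

[3] D. Avis and K. Fukuda, Reverse search for enumeration, *Discrete Appl. Math.* 65 (1996).

[4] E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan and K. Makino, Dual-bounded generating problems: All minimal integer solutions for a monotone system of linear inequalities, *SIAM J. Comput.* 31 (2002) 1624–1643.

[5] N. Carmeli and M. Kröll, On the enumeration complexity of unions of conjunctive queries, *ACM Trans. Database Syst.* 46 (2021).

[6] J. A. De Loera, R. Hemmecke and M. Köppe, Pareto optima of multicriteria integer linear programs, arXiv:0707.1362.

[7] L. A. Dupont, H. Muñoz-George and R. H. Villarreal, Normality criteria for monomial ideals, arXiv:2208.08588.

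[8] M. Dyer, Approximate counting by dynamic programming, *Proc. 35th ACM STOC* (2003).

[9] K. Elbassioni, Dual bounded generation: Polynomial, second-order cone and positive semidefinite matrix inequalities, arXiv:2407.02201.

[10] K. Elbassioni, R. Gajjala and S. Ray, Monotone Boolean duality testing in $N^{O(\sqrt{\log N/\log\log N})}$ time, arXiv:2612.11633.

[11] M. L. Fredman and L. Khachiyan, On the complexity of dualization of monotone disjunctive normal forms, *J. Algorithms* 21 (1996) 618–628.

[12] S. Goto, Integral closedness of complete-intersection ideals, *J. Algebra* 108 (1987) 151–160.

[13] D. Haussler and E. Welzl, $\epsilon$-nets and simplex range queries, *Discrete Comput. Geom.* 2 (1987).

[14] R. M. Karp, M. Luby and N. Madras, Monte-Carlo approximation algorithms for enumeration problems, *J. Algorithms* 10 (1989).

[15] Y. Kobayashi, K. Kurita and K. Wasa, An ETH-based quasipolynomial lower bound for Dualization, arXiv:2610.11473.

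[16] E. Lawler, J. K. Lenstra and A. H. G. Rinnooy Kan, Generating all maximal independent sets: NP-hardness and polynomial-time algorithms, *SIAM J. Comput.* 9 (1980) 558–565.

[17] H. W. Lenstra, Jr., Integer programming with a fixed number of variables, *Math. Oper. Res.* 8 (1983).

[18] A. Mary, Enumeration of minimal transversals of hypergraphs of bounded VC-dimension, arXiv:2407.00694.

[19] S. Nakano and T. Uno, Constant time generation of trees with specified diameter, *Proc. WG* (2004).

[20] N. Sauer, On the density of families of sets, *J. Combin. Theory Ser. A* 13 (1972).

[21] J. Watanabe, $\mathfrak m$-full ideals, *Nagoya Math. J.* 106 (1987) 101–111.
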